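# A Short Proof of the Error Bound for Distributionally Robust Coreset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally Robust Coreset Selection (DRCS) chooses a subset of the training data when the input distribution at deployment is known only approximately. It rests on a theorem of Tanaka et al. (2025), which bounds the worst-case weighted validation error through a duality gap and states that the largest gap is computable under L2-regularization. We give a short, self-contained proof of both parts. The bound follows from the definition of the convex conjugate, strong convexity, and two uses of the Cauchy–Schwarz inequality. For the computation, the normalized training weights fill exactly a Euclidean ball in a hyperplane, and completing a square reduces the problem to one convex function of one variable. The proof needs no duality theorem, no optimality conditions for the dual problem, and no enumeration of stationary points.

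## 1 Introduction

A coreset is a small part of a training set that is kept in place of the whole. Under covariate shift, a model is adapted to a new environment by reweighting its training instances (Shimodaira, 2000). If the environment is unknown when the coreset is chosen, one coreset has to serve a whole range of weights.

Tanaka et al. (2025) proposed DRCS for this situation. Their main theorem (Theorem 3.3 of the arXiv text, whose numbering we follow) bounds the validation error of every model that can be retrained on the coreset. Its proof passes through Fenchel duality, a cited parameter bound, a three-way division of the validation set, and a calculation with two Lagrange multipliers. For the maximization of the gap it refers to a separate analysis of all stationary points of a quadratic on a sphere.

This paper shortens that proof. The idea is to bound each worst case directly, without searching for the weights that attain it. For the validation weights this takes one inequality. For the training weights it takes one identity, which also shows that nothing is lost.

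### 1.1 Contribution

- We prove the full theorem from the definitions, for every nonnegative convex loss and every strongly convex regularizer. The whole proof is in Appendices A and B.1. It also applies when the model on the full dataset is trained inexactly.
- For L2-regularization, we express the largest gap as a one-dimensional convex minimization. The formula accounts for the normalization of the weights, which is part of the definition of the gap but is omitted in the original computation.

## 2 Problem Settings

This section recalls the setting of Tanaka et al. (2025) and fixes the conventions under which their theorem is read.

### 2.1 Preliminaries and Notations

Let $(x_i,y_i)_{i\in[n]}$ be the training data and $(x'_i,y'_i)_{i\in[n']}$ the validation data, with labels in $\{\pm1\}$. The classifier with parameter $\beta\in\mathbb R^k$ predicts the sign of $\beta^\top\phi(x)$. Put

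$$z_i:=y_i\phi(x_i),\qquad z'_i:=y'_i\phi(x'_i).$$

Validation instance $i$ is thus classified correctly whenever $z_i'^\top\beta>0$. Norms are Euclidean, $\mathbf 1_n$ is the all-ones vector, and $I\{\cdot\}$ is the indicator. The conjugate of a function $f$ is $f^*(a):=\sup_x\,[a^\top x-f(x)]$.

### 2.2 Applicable Class of Problems

The loss $\ell(y,\cdot)$ is finite, nonnegative and convex. We write $\ell_i(s):=\ell(y_i,y_is)$, so that training instance $i$ has loss $\ell_i(z_i^\top\beta)$.

The regularizer $\rho:\mathbb R^k\to\mathbb R$ is $\lambda$-strongly convex for some $\lambda>0$ (Definition 3.1). The original statement writes this constant as $\mu$ in the hypothesis and as $\lambda$ in the conclusion. We use one symbol.

### 2.3 Worst-case Weighted Validation Error

A vector $v\in\{0,1\}^n$ marks a coreset of size $m\ge1$. We number the instances so that the coreset is $[m]$. The training and validation weights range over

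$$\mathcal W:=\{w\in\mathbb R^n:\ \|w-\mathbf 1_n\|\le S\},\qquad 0\le S\le 1,$$

$$\mathcal W':=\{w'\in[0,\infty)^{n'}:\ \|w'-\mathbf 1_{n'}\|\le Q,\ \ \mathbf 1_{n'}^\top w'=n'\},\qquad Q\ge0 .$$

Tanaka et al. impose the condition $\mathbf 1_{n'}^\top w'=n'$ in their proof (Lemma C.6), though not in their main text. Their bound is false without it. Appendix B.2 shows this and gives the bound for that case.

Training depends on $w$ only through the nonnegative normalized weights

$$p_i:=\frac{w_i}{w_1+\dots+w_m},\qquad i\in[m].$$

The denominator can vanish only if $m=S=1$, and we set $p_1=1$ in that case. The primal objective and its unique minimizer are

$$P_{v,w}(\beta):=\sum_{i\in[m]}p_i\,\ell_i(z_i^\top\beta)+\rho(\beta),\qquad \beta^*(v,w):=\arg\min_\beta P_{v,w}(\beta).$$

The quantity to be bounded is

$$\mathrm{WrVaEr}(v):=\max_{w\in\mathcal W,\ w'\in\mathcal W'}\ \frac{1}{\mathbf 1_{n'}^\top w'}\sum_{i\in[n']}w'_i\,I\{\beta^*(v,w)\text{ misclassifies }(x'_i,y'_i)\}.$$

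## 3 The DRCS Bound and Its Proof

This section states the theorem and outlines the proof.

### 3.1 Main Theorem

**Definition 3.1.** A function $f$ is *$\lambda$-strongly convex* if $f-\frac\lambda2\|\cdot\|^2$ is convex. Equivalently, for all $x,x'$ and $s\in[0,1]$,

$$f((1-s)x+sx')\le(1-s)f(x)+sf(x')-\tfrac\lambda2\,s(1-s)\|x-x'\|^2 .$$

**Definition 3.2.** The *dual objective* is

$$D_{v,w}(\alpha):=-\sum_{i\in[m]}p_i\,\ell_i^*(-\alpha_i)-\rho^*\Big(\sum_{i\in[m]}p_i\alpha_iz_i\Big).$$

A *reference pair* is any $(\beta^0,\alpha^0)\in\mathbb R^k\times\mathbb R^n$ with $\ell_i^*(-\alpha^0_i)<\infty$ for all $i\in[n]$. Its *duality gap* is

$$\mathrm{DG}(v,w):=P_{v,w}(\beta^0)-D_{v,w}(\alpha^0).$$

The original theorem takes the primal and dual optima for $v=w=\mathbf 1_n$. They form a reference pair, because the optimal dual value is at least $D_{\mathbf 1_n,\mathbf 1_n}(0)\ge\min\rho>-\infty$. Since $\rho^*$ is finite and continuous, the gap attains its maximum on $\mathcal W$.

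**Theorem 3.3** (Tanaka et al., 2025, with part (ii) made explicit). *Let $\rho$ be $\lambda$-strongly convex and let $(\beta^0,\alpha^0)$ be a reference pair.*

*(i) Define*

$$R:=\sqrt{\tfrac2\lambda\max_{w\in\mathcal W}\mathrm{DG}(v,w)},\qquad \zeta_i:=I\{z_i'^\top\beta^0-\|z'_i\|R>0\}\quad(i\in[n']).$$

*Then*

$$\mathrm{WrVaEr}(v)\le1-\frac1{n'}\left(\mathbf 1_{n'}^\top\zeta-Q\sqrt{\|\zeta\|^2-\frac{(\mathbf 1_{n'}^\top\zeta)^2}{n'}}\right).\tag{1}$$

*(ii) If $\rho=\frac\lambda2\|\cdot\|^2$, the largest gap is computable as follows. For $m=1$ or $S=0$ it equals $\mathrm{DG}(v,\mathbf 1_n)$. Otherwise define, for $i,j\in[m]$,*

$$e_i:=\ell_i(z_i^\top\beta^0)+\ell_i^*(-\alpha_i^0),\qquad G_{ij}:=\frac{\alpha_i^0\alpha_j^0\,z_i^\top z_j}{2\lambda},\qquad H:=I_m-\frac{\mathbf 1_m\mathbf 1_m^\top}{m},$$

$$A:=HGH,\qquad b:=H\Big(\frac e2+\frac{G\mathbf 1_m}{m}\Big),\qquad r:=\frac{S}{\sqrt{m(m-S^2)}},$$

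*and let $\sigma$ be the largest eigenvalue of $A$. Then*

$$\max_{w\in\mathcal W}\mathrm{DG}(v,w)=\mathrm{DG}(v,\mathbf 1_n)+\inf_{t>\sigma}\Big[tr^2+b^\top(tI_m-A)^{-1}b\Big].\tag{2}$$

*One eigendecomposition of $A$ and $N$ bisection steps, each of cost $O(m)$, give this value from above with error at most $2^{-N}r\|b\|$.*

### 3.2 Proof Sketch

The complete proof is in Appendix B.1 and has five steps.

1. The definition of the conjugate and strong convexity place every retrained parameter within distance $R$ of $\beta^0$.
2. By Cauchy–Schwarz, every instance with $\zeta_i=1$ is then classified correctly.
3. The perturbation $w'-\mathbf 1_{n'}$ has sum zero, so Cauchy–Schwarz applies to $\zeta$ after centering. This gives (1).
4. Under L2-regularization the gap is a convex quadratic in $p$, and $p$ ranges over a ball in a hyperplane. Completing the square gives (2).
5. The bracket in (2) is convex in $t$, so bisection applies.

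## 4 Related Works and Limitations

### 4.1 Related Works

**The DRCS Bound.** The theorem is due to Tanaka et al. (2025), and theirs is the only earlier proof we know. It takes the parameter ball from Hanada et al. (2023) and the quadratic maximization from Hanada et al. (2024b); see also Hanada et al. (2024a, Lemma 4.1). Hanada et al. (2026) use duality gaps for a different problem, feature selection with weights in a box. The two proofs compare as follows.

| Task | Earlier proof | This proof |
|---|---|---|
| Dual objective | Fenchel's theorem, biconjugates, optimality conditions | Definition of the conjugate |
| Parameter ball | Cited | The same argument, written out |
| Validation labels | Three classes, two-sided score bounds, monotonicity in the radius | One inequality |
| Validation weights | Two multipliers, explicit stationary points | One inequality |
| Training weights | All roots of a rational equation, and a subproblem for each degenerate eigenvalue | One identity, one convex function of one variable |

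The earlier proof treats the gap as a quadratic in $w$, which drops the denominators of the $p_i$. The gap as defined is unchanged when $w$ is rescaled, so for $S>0$ it is a polynomial in $w$ only if it is constant. Lemma A.1 supplies the missing step. The quadratic displayed by Tanaka et al. can also be maximized by Lemma A.2, with $u=w-\mathbf 1_n$.

**Safe Screening.** Step 1 is the gap-safe ball argument of Fercoq et al. (2015) and Ndiaye et al. (2015). Certifying labels from a ball of parameters, as in Step 2, appears in Okumura et al. (2015).

**Distributionally Robust Means.** Step 3 is the usual mean and standard deviation bound over a $\chi^2$-ball (Duchi and Namkoong, 2019). In Lemma A.1, the quantity $1/\|p\|^2$ is the effective sample size. Its relation to the distance from uniform weights is well known (Martino et al., 2017).

**Trust-Region Problems.** Lemma A.2 is a classical duality formula (Gay, 1981; Moré and Sorensen, 1983; Stern and Wolkowicz, 1995). Moving to the boundary along an eigenvector is the device of Moré and Sorensen. We include the proof, so no step depends on these references.

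### 4.2 Limitations

The individual tools are known. Our contribution is the shorter route through them and the exact treatment of the normalization. We do not tighten (1), which concerns the validation sample and not the test distribution. As in the original theorem, computability is claimed only for L2-regularization, and it uses an eigendecomposition and a scalar search.

## 5 Conclusions

We proved the DRCS theorem in five elementary steps. The first three give the error bound, and the last two compute the largest duality gap. No step uses optimality of the reference pair, so the guarantee remains valid when the initial training is stopped early.

## References

- J. Duchi and H. Namkoong. Variance-based regularization with convex objectives. *JMLR*, 20, 2019.
- O. Fercoq, A. Gramfort, and J. Salmon. Mind the duality gap: safer rules for the Lasso. *ICML*, 2015.
- D. M. Gay. Computing optimal locally constrained steps. *SIAM J. Sci. Stat. Comput.*, 2:186–197, 1981.
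- H. Hanada, N. Hashimoto, K. Taji, and I. Takeuchi. Generalized low-rank update: model parameter bounds for low-rank training data modifications. *Neural Computation*, 35, 2023.
- H. Hanada et al. Distributionally robust safe screening. arXiv:2404.16328, 2024a.
- H. Hanada et al. Distributionally robust safe sample elimination under covariate shift. arXiv:2406.05964, 2024b.
- H. Hanada, S. Akahane, N. Hashimoto, S. Takeno, and I. Takeuchi. Safe distributionally robust feature selection under covariate shift. arXiv:2603.16062, 2026.
- L. Martino, V. Elvira, and F. Louzada. Effective sample size for importance sampling based on discrepancy measures. *Signal Processing*, 131, 2017.
- J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.*, 4:553–572, 1983.
- E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon. GAP safe screening rules for sparse multi-task and multi-class models. *NeurIPS*, 2015.
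- S. Okumura, Y. Suzuki, and I. Takeuchi. Quick sensitivity analysis for incremental data modification and its application to leave-one-out CV in linear classification problems. *KDD*, 2015.
- H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *J. Statist. Plann. Inference*, 90:227–244, 2000.
- R. J. Stern and H. Wolkowicz. Indefinite trust region subproblems and nonsymmetric eigenvalue perturbations. *SIAM J. Optim.*, 5:286–313, 1995.
- T. Tanaka et al. Distributionally robust coreset selection under covariate shift. arXiv:2501.14253; also in *TMLR*, 2025.

## Appendix A Proofs of general lemmas

The proof of part (i) uses neither of these lemmas. They are needed for part (ii).

**Lemma A.1.** *Let $0\le S<\sqrt m$ and $r:=S/\sqrt{m(m-S^2)}$. Then, in $\mathbb R^m$,*

$$\Big\{\frac{w}{\mathbf 1_m^\top w}:\ \|w-\mathbf 1_m\|\le S\Big\}=\Big\{p:\ \mathbf 1_m^\top p=1,\ \ \Big\|p-\frac{\mathbf 1_m}{m}\Big\|\le r\Big\}.$$

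*Proof.* Every $w$ in the ball has $\mathbf 1_m^\top w\ge m-S\sqrt m>0$. Hence a vector $p$ with $\mathbf 1_m^\top p=1$ lies in the left-hand set exactly when some multiple of $p$ lies in the ball, that is, when

$$S^2\ge\min_{s\in\mathbb R}\|sp-\mathbf 1_m\|^2=m-\frac1{\|p\|^2}.$$

This says $\|p\|^2\le1/(m-S^2)=1/m+r^2$. Finally, $\|p\|^2=1/m+\|p-\mathbf 1_m/m\|^2$. ∎

**Lemma A.2.** *Let $A\in\mathbb R^{m\times m}$ be symmetric positive semidefinite with largest eigenvalue $\sigma$, and let $b\in\mathbb R^m$ and $r>0$. Put*

$$q(u):=u^\top Au+2b^\top u,\qquad h(t):=tr^2+b^\top(tI_m-A)^{-1}b .$$

*Then $\max_{\|u\|\le r}q(u)=\inf_{t>\sigma}h(t)$.*

*Proof.* For $t>\sigma$ let $u_t:=(tI_m-A)^{-1}b$. Completing the square gives

$$h(t)-q(u)=t\,(r^2-\|u\|^2)+(u-u_t)^\top(tI_m-A)(u-u_t).\tag{3}$$

Both terms are nonnegative when $\|u\|\le r$. It remains to make their sum arbitrarily small.

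If some $u_t$ has norm $r$, take $u=u_t$, and (3) is zero. Otherwise every $u_t$ lies inside the ball, since $u_t$ is continuous in $t$ and tends to $0$ as $t\to\infty$. Move from $u_t$ along an eigenvector for $\sigma$ to a point $u$ of norm $r$. Then (3) equals $(t-\sigma)\|u-u_t\|^2\le4r^2(t-\sigma)$, which tends to $0$ as $t\downarrow\sigma$. ∎

## Appendix B Proofs and additional discussions of Section 3

### B.1 Proof of Theorem 3.3

For part (i), fix $w\in\mathcal W$ and $w'\in\mathcal W'$. Write $P:=P_{v,w}$ and $\hat\beta:=\beta^*(v,w)$.

**Step 1: the parameter.** Let $a:=\sum_{i\in[m]}p_i\alpha_i^0z_i$. By the definition of the conjugate,

$$\ell_i(z_i^\top\hat\beta)\ge-\alpha_i^0z_i^\top\hat\beta-\ell_i^*(-\alpha_i^0),\qquad \rho(\hat\beta)\ge a^\top\hat\beta-\rho^*(a).$$

Average the first inequality with weights $p_i$ and add the second. The linear terms cancel, leaving $P(\hat\beta)\ge D_{v,w}(\alpha^0)$.

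Since $P$ is $\lambda$-strongly convex and $\hat\beta$ minimizes it, for $0<s<1$ we have

$$0\le\frac{P((1-s)\hat\beta+s\beta^0)-P(\hat\beta)}{s}\le P(\beta^0)-P(\hat\beta)-\tfrac\lambda2(1-s)\|\hat\beta-\beta^0\|^2 .$$

Letting $s\downarrow0$ gives $\frac\lambda2\|\hat\beta-\beta^0\|^2\le P(\beta^0)-P(\hat\beta)\le\mathrm{DG}(v,w)$. Hence $\|\hat\beta-\beta^0\|\le R$.

**Step 2: the labels.** If $\zeta_i=1$, then $z_i'^\top\hat\beta\ge z_i'^\top\beta^0-\|z'_i\|R>0$, so instance $i$ is classified correctly. As $w'$ is nonnegative with sum $n'$, the weighted error is at most $1-\zeta^\top w'/n'$.

**Step 3: the validation weights.** Let $\bar\zeta:=\mathbf 1_{n'}^\top\zeta/n'$. The entries of $w'-\mathbf 1_{n'}$ sum to zero, so

$$\zeta^\top w'=\mathbf 1_{n'}^\top\zeta+(\zeta-\bar\zeta\mathbf 1_{n'})^\top(w'-\mathbf 1_{n'})\ \ge\ \mathbf 1_{n'}^\top\zeta-Q\,\|\zeta-\bar\zeta\mathbf 1_{n'}\|.$$

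The last norm is the square root in (1). This proves part (i).

**Step 4: the training weights.** Let $\rho=\frac\lambda2\|\cdot\|^2$, so that $\rho^*=\frac1{2\lambda}\|\cdot\|^2$. By Definition 3.2,

$$\mathrm{DG}(v,w)=\rho(\beta^0)+e^\top p+p^\top Gp .$$

If $m=1$ or $S=0$, then $p$ does not depend on $w$, and the claim follows. Otherwise $0<S<\sqrt m$.

As $w$ ranges over $\mathcal W$, its first $m$ entries range over the ball of radius $S$ about $\mathbf 1_m$. The matrix $H$ is the orthogonal projection onto $\mathbf 1_m^\perp$. By Lemma A.1, $p$ therefore ranges over exactly the vectors $\mathbf 1_m/m+Hu$ with $\|u\|\le r$. Substituting,

$$\mathrm{DG}(v,w)=\mathrm{DG}(v,\mathbf 1_n)+u^\top Au+2b^\top u .$$

Since $G$ is a Gram matrix, $A=HGH$ is positive semidefinite, and Lemma A.2 gives (2).

**Step 5: the computation.** Let $\sigma_j$ be the eigenvalues of $A$, and let $c_j$ be the coordinates of $b$ in a corresponding orthonormal eigenbasis. The bracket in (2) and its derivative are

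$$h(t)=tr^2+\sum_j\frac{c_j^2}{t-\sigma_j},\qquad h'(t)=r^2-\sum_j\frac{c_j^2}{(t-\sigma_j)^2}.$$

If $b=0$, the infimum is $\sigma r^2$. Otherwise $h'$ is increasing, at most $r^2$, and nonnegative at $\sigma+\|b\|/r$. Bisect the interval $(\sigma,\sigma+\|b\|/r]$ on the sign of $h'$. After $N$ steps we have an interval of length $2^{-N}\|b\|/r$ on which $h$ still has the same infimum. Since $h'\le r^2$, the value at its right endpoint exceeds that infimum by at most $2^{-N}r\|b\|$. This proves part (ii). ∎

Steps 2 and 3 hold with any larger radius in place of $R$. The bound (1) is therefore valid however early the bisection is stopped.

### B.2 Validation weights with a free total

The following example shows that the condition $\mathbf 1_{n'}^\top w'=n'$ cannot simply be dropped. Take $k=1$, the hinge loss, $\rho(\beta)=\beta^2/2$, two training instances with $z_1=z_2=1$, and $v=(1,0)$. Every primal objective equals $\max\{0,1-\beta\}+\beta^2/2$. The optima are $\beta^0=1$ and $\alpha^0=(1,1)$, and the gap is identically zero.

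Let $z'_1=1$, $z'_2=-1$ and $Q=1$. Then $\zeta=(1,0)$, and the right side of (1) is $\frac12+\frac1{2\sqrt2}<0.86$. The weights $w'=(0.1,\,1)$ lie within distance $Q$ of $\mathbf 1_2$, yet they give the error $10/11>0.9$.

**Corollary B.1.** *Let $Q<\sqrt{n'}$ and remove the condition $\mathbf 1_{n'}^\top w'=n'$ from $\mathcal W'$. Then (1) holds with $Q$ replaced by $\tilde Q:=Q/\sqrt{1-Q^2/n'}$.*

*Proof.* Rescaling $w'$ to have sum $n'$ does not change the weighted error. By Lemma A.1, the rescaled vector lies within distance $n'Q/\sqrt{n'(n'-Q^2)}=\tilde Q$ of $\mathbf 1_{n'}$. Apply Theorem 3.3(i). ∎

In the example, $\tilde Q=\sqrt2$ and the corrected bound equals $1$. It is attained at $w'=(0,1)$.
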